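\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\w}{\bm{w}}
\newcommand{\tw}{\tilde{\bm{w}}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\uu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\dd}{\bm{d}}
\newcommand{\bd}{\bm{\delta}}
\newcommand{\bD}{\bm{\Delta}}
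\newcommand{\bn}{\bm{\nu}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bxi}{\bm{\xi}}

\title{Generalization of Sharpness-Aware Minimization at a Fixed Radius\\ with Interpolating Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharpness-Aware Minimization (SAM) is usually run with a perturbation radius that stays fixed during training. For interpolating shallow networks, Sun and Lin recently bounded its expected generalization gap by $O(g^2/n+1/T)$, where $n$ is the sample size, $T$ the number of steps and $g$ the distance from initialization to a parameter of small loss. At a constant step size, their theorem needs a radius $O(1/T^2)$. We show that normalized SAM is stable at a radius independent of $T$ and $n$, and we also reduce the bound and the required width. For the logistic loss, NTK margin $\gamma$ and any radius $\rho\le\gamma/400$, the gap is $O(\log T/(\gamma^2n))$ at width $O(\log^2T/\gamma^4)$, for every batch size and a constant step size. This saves a factor $\log T$ in the gap and $\log^2T$ in the width, even over the stability bounds for gradient descent on these networks. The rate is tight at $T=n$. The radius is tight up to a constant factor: beyond it, the coefficient of $1/n$ can be exponential in $1/\gamma^2$. For all radii $\rho\le1$, a second argument gives an average population loss $O(\log^2n/(\gamma^2n))$ and classification error $O(\log n/(\gamma^2n))$ at $T=n$, again with matching lower bounds. The upper bounds follow from theorems under a general realizability assumption.
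\end{abstract}

\section{Introduction}\label{sc:intro}
Wide neural networks can fit their training data exactly and still predict well. Sharpness-Aware Minimization (SAM) \cite{foret} often improves their predictions further. At each step it moves a distance $\rho$ along the normalized gradient and takes its descent direction from the point it reaches. In practice $\rho$ does not shrink with the length of the run. A generalization theory for SAM should therefore cover a fixed radius.

The original analysis of SAM is PAC-Bayesian and concerns the worst loss in a neighborhood of the parameter \cite{foret}. Stability bounds exist for the unnormalized variant on strongly convex losses \cite{tan}. The work closest to ours is that of Sun and Lin \cite{sunlin}. They treat normalized SAM on shallow networks with a self-bounded loss, building on the analysis of gradient descent (GD) by Taheri and Thrampoulidis \cite{tt}.

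Both papers assume realizability: training loss $\epsilon$ can be reached within distance $g=g(\epsilon)$ of the initialization. For $\epsilon\le1/T$, width $m\gtrsim g^4$, step size $\eta$ and radius $\rho\le\min\{1/(\eta T^2),g/T\}$, the main theorem of \cite{sunlin} bounds the expected gap of full-batch SAM by $O(g^2/n+1/T)$. For the logistic loss and data with Neural Tangent Kernel (NTK) margin $\gamma$, this reads $O(\log^2T/(\gamma^2n)+1/T)$ at width $\log^4T/\gamma^4$. The proof charges every ascent step as an error of order $\eta\rho$, so the admissible radii keep the whole run within $O(1/T)$ of GD. The stochastic version of the theorem needs $\eta=O(1/T)$.

We improve the radius, the rate and the width together. Our bounds depend on $K=g^2/s$, where $s$ can be taken to be $\log T$ when $\epsilon=T^{-2}$, and they hold at width $m\gtrsim K^2$. For losses with a logistic-type second derivative and an initialization that does not already fit the data, we prove
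\[
\E\left[F_D(\w_T)-F_S(\w_T)\right]\le\frac{360\,g^2}{s\,n}\qquad\text{whenever}\qquad\rho\le\frac{s}{100\,g},
\]
for every batch size and a constant step size. Under NTK separability the radius is $\gamma/400$, the gap is $O(\log T/(\gamma^2n))$ and the width is $O(\log^2T/\gamma^4)$. Two examples show that the order of the radius and the rate at $T=n$ cannot be improved. For larger radii we bound the population loss instead. At $T=n$ we obtain the tight rate $\log^2n/(\gamma^2n)$ for all $\rho\le1$. The corresponding bound in \cite{sunlin} is $\tilde O(1/\sqrt n)$ for $\rho\le1/n$.

The main difficulty is the normalization, which becomes singular as the gradient tends to zero. We show that realizability keeps the gradient large compared with the curvature. The monotonicity of the gradient then absorbs the difference between two ascent directions, and one SAM step is nearly non-expansive with no additive error. For larger radii this fails. There we show that SAM stays within distance $O(\sqrt{\rho K})$ of GD, and we prove that any algorithm this close to a stable one generalizes at a fast rate.

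Section~\ref{sc:pre} fixes the setting. Section~\ref{sc:gap} states the bounds on the generalization gap, and Section~\ref{sc:pop} those on the population loss. Section~\ref{sc:strategy} derives the upper bounds from a few lemmas. Sections~\ref{sc:related} and~\ref{sc:con} discuss the literature and the remaining questions. The appendices contain the other proofs.

\paragraph*{Related works.} Section~\ref{sc:related} gives further comparisons and records the origin of the techniques we borrow.

\paragraph*{Notations.} Vectors are bold, $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The symbol $\norm{\cdot}$ is the Euclidean or operator norm. Unless stated otherwise, $O(\cdot)$ and $\lesssim$ hide absolute constants, and $\tilde O(\cdot)$ also hides logarithms.

\section{Preliminary}\label{sc:pre}
The sample $S=(\z_1,\dots,\z_n)$ consists of independent draws $\z_i=(\x_i,y_i)$ from a distribution $D$ on $\R^d\times\{\pm1\}$. As in \cite{sunlin,tt}, the model is
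\[
\Phi(\w,\x)=\frac1{\sqrt m}\sum_{j=1}^m\varsigma_j\,\sigma\big(\langle\w^{(j)},\x\rangle\big),\qquad \w=[\w^{(1)};\dots;\w^{(m)}]\in\R^{md},
\]
with fixed signs $\varsigma_j\in\{\pm1\}$ and a fixed initialization $\w_1$. We write $h(\w;\z)=y\Phi(\w,\x)$ for the margin, $h_i(\w)=h(\w;\z_i)$, and $F(\w;\z)=f(h(\w;\z))$ for the loss. The empirical risk, population risk and classification error are
\[
F_S(\w)=\frac1n\sum_{i=1}^nF(\w;\z_i),\qquad F_D(\w)=\E_{\z\sim D}F(\w;\z),\qquad\Err(\w)=\PP_{\z\sim D}\big(h(\w;\z)\le0\big).
\]

\begin{assumption}[Data]\label{as:x}
Almost surely $\norm{\x}\le1$.
\end{assumption}
\begin{assumption}[Self-Bounded Loss]\label{as:f}
The loss $f:\R\to(0,\infty)$ is convex and twice differentiable, tends to $0$ at $+\infty$, and satisfies $|f'|\le\min\{1,f\}$ and $f''\le1$.
\end{assumption}
\begin{assumption}[Activation]\label{as:sigma}
The activation $\sigma$ is twice differentiable, with $|\sigma'|\le1$ and $|\sigma''|\le1$.
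\end{assumption}
\begin{assumption}[Realizability]\label{as:real}
There are $\epsilon>0$ and $g=g(\epsilon)>0$ such that almost every $S$ admits $\uu$ with $\norm{\uu-\w_1}\le g$ and $F_S(\uu)\le\epsilon$. For stochastic SAM we require $F(\uu;\z_i)\le\epsilon$ for every $i$.
\end{assumption}

Let $\mathcal Z$ be the support of $D$. The map $S\mapsto\min_{\norm{\uu-\w_1}\le g}F_S(\uu)$ is continuous. It is therefore at most $\epsilon$ for \emph{every} $S\in\mathcal Z^n$, including samples with repeated points.

Some results use one more property of the loss, a form of the generalized self-concordance of Bach \cite{bach}.
\begin{assumption}[Logistic-Type Curvature]\label{as:sc}
For all $a,r\in\R$, $f''(a+r)\le e^{|r|}f''(a)$.
\end{assumption}
The logistic loss $f(a)=\log(1+e^{-a})$ satisfies Assumptions~\ref{as:f} and~\ref{as:sc}.

\begin{remark}
Assumptions~\ref{as:x}--\ref{as:real} are those of \cite{sunlin} in normalized units. Suppose that $\norm{\x}\le R$, that $|\sigma'|,|\sigma''|\le G$ with $G\ge1$, and that $\beta\ge1$ bounds $|f'|$, $f''$, $|f'|/f$ and, when needed, the Lipschitz constant of $\log f''$. Put $L=\beta GR$ and replace $\x,\w,\sigma,f$ by $\x/R$, $L\w$, $\beta\sigma(\cdot/(\beta G))$, $f(\cdot/\beta)$. The losses along the SAM trajectory are unchanged if $(\eta,\rho,g)$ becomes $(L^2\eta,L\rho,Lg)$. Moreover, a self-bounded loss is positive unless it vanishes identically, and realizability for all small $\epsilon$ gives $\inf f=0$. Such a convex loss is monotone, and flipping the signs $\varsigma_j$ if necessary makes it decreasing.
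\end{remark}

A \emph{weight vector} is a vector $q\in[0,1]^n$ with $\sum_iq_i\le1$. Define
\[
F_q(\w)=\sum_{i=1}^nq_iF(\w;\z_i),\qquad\bn_q(\w)=\frac{\nabla F_q(\w)}{\norm{\nabla F_q(\w)}},\qquad M_q(\w)=\w-\eta\nabla F_q\big(\w+\rho\,\bn_q(\w)\big),
\]
with $\bn_q=\bm0$ where the gradient vanishes. SAM is the iteration
\[
\tw_t=\w_t+\rho\,\bn_{q_t}(\w_t),\qquad\w_{t+1}=\w_t-\eta\nabla F_{q_t}(\tw_t)=M_{q_t}(\w_t).
\]
\emph{Full-batch} SAM uses $q_{t,i}=1/n$. In \emph{stochastic} SAM, $q_t$ is the empirical distribution of a mini-batch of any fixed size, drawn uniformly from $[n]$, independently of $S$ and of the other steps.

All upper bounds involve a free parameter $s\ge1$. We set $K=g^2/s$ and impose
\begin{equation}\label{eq:P}
\eta T\epsilon\,e^{s}\le g^2,\qquad0<\eta\le\frac1{12},\qquad0\le\rho\le\frac s4,\qquad\sqrt m\ge32\,(K+\rho^2).
\end{equation}
For example, if $T\ge3$ and $\eta\le g^2$, the first condition holds with $\epsilon=T^{-2}$ and $s=\log T$. The standard case is the following, proved in Appendix~\ref{ap:ntk}.

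\begin{proposition}[NTK separability]\label{prop:ntk}
Let Assumptions~\ref{as:x} and~\ref{as:sigma} hold, let $f$ be the logistic loss, and let $|\Phi(\w_1,\x)|\le C_0$ almost surely. Suppose that almost every $S$ admits a unit vector $\w_*$ with $\inner{\nabla h_i(\w_1)}{\w_*}\ge\gamma>0$ for all $i$. Let $\eta\le1/12$, $\rho\le1$ and
\[
s=4+C_0+\log(1+\gamma^2\eta T),\qquad m\ge520^2s^2/\gamma^4.
\]
Then both forms of Assumption~\ref{as:real} and condition \eqref{eq:P} hold with $\epsilon=e^{-2s}$, $g=4s/\gamma$ and $K=16s/\gamma^2$. Moreover, $F(\w_1;\z)\ge e^s\epsilon$ almost surely.
\end{proposition}
Linearly separable data with $\sigma=\tanh$ and $\w_1=\bm0$ are a special case, with $C_0=0$.

\section{Generalization Bounds of SAM at a Fixed Radius}\label{sc:gap}
Expectations are over the sample and the mini-batches. Our main result is the following.

\begin{theorem}\label{thm:main}
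Let Assumptions~\ref{as:x}--\ref{as:sc} and condition \eqref{eq:P} hold, and suppose that $F(\w_1;\z)\ge e^s\epsilon$ almost surely. If $\rho\le s/(100g)$, then full-batch and stochastic SAM satisfy
\[
\E\left[F_D(\w_T)-F_S(\w_T)\right]\le\frac{360K}{n}=\frac{360\,g^2}{s\,n}.
\]
\end{theorem}

Take $\epsilon=T^{-2}$ and $s=\log T$. The condition on the initialization then reads $F(\w_1;\z)\ge1/T$. If $g(\epsilon)=O(\log(1/\epsilon))$, the admissible radius is bounded below independently of $T$ and $n$. Without Assumption~\ref{as:sc} and the condition on the initialization, the improved rate and width remain, at the price of an additive term.

\begin{theorem}\label{thm:small}
Under Assumptions~\ref{as:x}--\ref{as:real} and condition \eqref{eq:P}, full-batch and stochastic SAM satisfy
\[
\E\left[F_D(\w_T)-F_S(\w_T)\right]\le\frac{8K}n+8\eta\rho T.
\]
\end{theorem}

The case $s=2$ recovers \cite[Theorem 3.1]{sunlin}. Indeed, for $T\ge2$ and $\rho\le1/2$, the hypotheses of that theorem imply \eqref{eq:P} and $\eta\rho T\le1/T$. For $\rho>1/2$ they force $\eta T<2/T$, and the gap is at most $2\E\norm{\w_T-\w_1}\le2\eta T$. Larger $s$ improves both the bound and the width when $g$ is logarithmic.

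\begin{corollary}\label{cor:gap}
In the setting of Proposition~\ref{prop:ntk}, let $\rho\le\gamma/400$. Then, for every batch size,
\[
\E\left[F_D(\w_T)-F_S(\w_T)\right]\lesssim\frac{1+C_0+\log(1+\gamma^2\eta T)}{\gamma^2n}.
\]
\end{corollary}

The bounds for GD in \cite{tt} and for SAM in \cite{sunlin} are of order $\log^2T/(\gamma^2n)$ and need width of order $\log^4T/\gamma^4$.

The next two theorems show that Corollary~\ref{cor:gap} is sharp. Both concern full-batch SAM with the logistic loss, $\sigma(a)=a$, $\w_1=\bm0$ and arbitrary width, on data satisfying Assumption~\ref{as:x}. They are proved in Appendix~\ref{ap:lower}.

\begin{theorem}[Sharpness of the radius]\label{thm:radius}
Let $\eta\le1/12$, $\rho\le1$ and $\eta\rho\ge1200\gamma>0$. There is a distribution with NTK margin $\gamma$ such that, for every even $T\le1/(\eta\gamma^2)$,
\[
\lim_{n\to\infty}n\,\E\left[F_D(\w_T)-F_S(\w_T)\right]\ge2^{T-2}.
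\]
\end{theorem}

For these horizons $K=O(\gamma^{-2})$, while $2^T$ can be exponential in $\gamma^{-2}$. At a constant step size, a worst-case bound of the form $\mathrm{poly}(K)/n$ therefore holds below one constant multiple of $\gamma$ and fails above another.

\begin{theorem}[Sharpness of the rates]\label{thm:rate}
Fix $0<\eta\le1/12$ and $0<\gamma\le1/4$. For all sufficiently large $n$, there is a distribution with NTK margin at least $\gamma/3$ such that, for $T=n$ and every $\rho\in[0,1]$,
\[
\E\left[F_D(\w_T)-F_S(\w_T)\right]\ge\frac{\log n}{20\gamma^2n}.
\]
Moreover, for all $t$ with $n/\log n\le t\le n$,
\[
\E F_D(\w_t)\ge\frac{\log^2n}{24\gamma^2\eta n},\qquad\E\,\Err(\w_t)\ge\frac{\log n}{8\gamma^2\eta n}.
\]
\end{theorem}

\section{Bounds on the Expected Population Loss at Larger Radii}\label{sc:pop}
The instability in Theorem~\ref{thm:radius} does not prevent SAM from learning. The next theorem has no restriction relating the radius to the margin.

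\begin{theorem}\label{thm:pop}
Let Assumptions~\ref{as:x}--\ref{as:real} and condition \eqref{eq:P} hold, with $\epsilon\le1\le g$.
\begin{enumerate}
\item[(a)] Full-batch and stochastic SAM satisfy
\[
\frac1T\sum_{t=1}^T\E F_D(\w_t)\lesssim\frac{g^2}{\eta T}+\frac{(1+\rho)K\log(eT)}n.
\]
\item[(b)] If $f$ is the logistic loss and $\rho\le1$, both variants also satisfy
\[
\frac1T\sum_{t=1}^T\E\,\Err(\w_t)\lesssim\frac K{\eta T}+\frac Kn.
\]
\item[(c)] If Assumption~\ref{as:sc} holds, $\rho\le1$ and $T\ge200Kg^2$, then for full-batch SAM the bound in (a) also holds for $\E F_D(\w_T)$, and hence for the gap at the last iterate.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:pop}
In the setting of Proposition~\ref{prop:ntk}, let $\eta=\Theta(1)$, $C_0=O(1)$ and $T=n\ge2$. For every $\rho\le1$ and every batch size,
\[
\frac1T\sum_{t=1}^T\E F_D(\w_t)\lesssim\frac{\log^2n}{\gamma^2n},\qquad\frac1T\sum_{t=1}^T\E\,\Err(\w_t)\lesssim\frac{\log n}{\gamma^2n}.
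\]
\end{corollary}

Theorem~\ref{thm:rate} matches both rates. The dependence of the width on $n$ is also optimal here. For $\sigma=\tanh$ every loss is at least $f(\sqrt m)\ge e^{-\sqrt m}/2$, so the first bound forces $m\gtrsim\log^2n$ for large $n$. In comparison, \cite[Theorems 4.1 and 4.2]{sunlin} give $\tilde O(1/\sqrt n)$ with $\eta=O(1/\sqrt T)$ and $\rho=\tilde O(1/T)$, and their stochastic result needs $m\gtrsim T$.

\section{Proof Strategy and Discussion}\label{sc:strategy}
Assumptions~\ref{as:x}--\ref{as:real} and condition \eqref{eq:P} are in force throughout this section and Appendices~\ref{ap:lemmas}--\ref{ap:transfer}. Put
\[
\kappa=m^{-1/2},\qquad p=-f',\qquad P_q(\w)=\sum_iq_i\,p(h_i(\w)).
\]
Then $\kappa K\le1/32$, $\kappa\rho^2\le1/32$ and $\kappa\rho\le1/4$. We track the average slope $P_q$ in place of the loss, because its sum along the trajectory admits a bound that is smaller by a factor $s$.

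\subsection{Properties of the Network and of One SAM Step}
The $j$-th block of $\nabla h$ is $\kappa y\varsigma_j\sigma'(\cdot)\x$. The Hessian $\nabla^2h$ is block diagonal, with blocks $\kappa y\varsigma_j\sigma''(\cdot)\x\x^\top$. Hence
\begin{equation}\label{eq:basic}
\norm{\nabla h}\le1,\qquad\norm{\nabla^2h}\le\kappa,\qquad\norm{\nabla F_q}\le P_q\le\min\{1,F_q\},\qquad\norm{\nabla^2F_q}\le2.
\end{equation}
The loss $f$ is a decreasing bijection from $\R$ onto $(0,\infty)$, and $f(a+r)\le e^{|r|}f(a)$. The function $p$ is positive, nonincreasing and $1$-Lipschitz, and $p(a)=\int_a^\infty f''$. Under Assumption~\ref{as:sc}, integration gives
\begin{equation}\label{eq:sc1}
p(a+r)\le e^{|r|}p(a),\qquad|p(a)-p(a')|\le e^{|r|}\,|p(a+r)-p(a'+r)|.
\end{equation}
The first inequality implies $f''\le p$, and therefore
\begin{equation}\label{eq:sc2}
P_q(\w')\le e^{\norm{\w-\w'}}P_q(\w),\qquad\norm{\nabla^2F_q(\w)}\le2P_q(\w).
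\end{equation}
The following four lemmas are proved in Appendix~\ref{ap:lemmas}.

\begin{lemma}\label{lem:comp}
For every weight vector $q$ and all $\w,\uu$,
\[
\inner{\nabla F_q(\w)}{\w-\uu}\ge F_q(\w)+\Big(s-\frac\kappa2\norm{\w-\uu}^2\Big)P_q(\w)-e^sF_q(\uu).
\]
\end{lemma}

\begin{lemma}\label{lem:two}
For $q\ne0$ and two points $\w,\w'$, let $\bd=\w-\w'$, $\dd=\nabla F_q(\w)-\nabla F_q(\w')$, $\bar P=P_q(\w)+P_q(\w')$ and $E=\sum_iq_i|p(h_i(\w))-p(h_i(\w'))|$. Then
\begin{equation}\label{eq:two1}
\norm{\dd}\le E+\frac\kappa2\bar P\norm{\bd},\qquad\norm{\bd-\eta\dd}^2\le(1+2\eta\kappa\bar P)\norm{\bd}^2.
\end{equation}
Under Assumption~\ref{as:sc}, also
\begin{equation}\label{eq:two2}
\inner{\dd}{\bd}\ge\frac{E^2}{\bar P}-\frac\kappa2\bar P\norm{\bd}^2.
\end{equation}
\end{lemma}

Realizability prevents the per-sample gradients from cancelling.

\begin{lemma}\label{lem:margin}
Suppose that $F(\w_1;\z)\ge e^s\epsilon$ almost surely. Then $s\le g$. If also $n\ge2g^2/s^2$, then for every $S\in\mathcal Z^n$, every weight vector $q$ and every $\w$ with $\norm{\w-\w_1}\le3g$,
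\[
\norm{\nabla F_q(\w)}\ge\gamma_0P_q(\w),\qquad\text{where }\gamma_0=\frac s{2g}.
\]
\end{lemma}

The next lemma is the central step. Neither inequality has an additive term in $\rho$. We write $q^{-i}$ for $q$ with its $i$-th entry set to zero.

\begin{lemma}\label{lem:sam}
Assume the hypotheses of Theorem~\ref{thm:main} and $n\ge2g^2/s^2$. Let $S\in\mathcal Z^n$, let $q$ be a weight vector, and let $\w,\w'$ lie within distance $3g$ of $\w_1$. Put $\tw=\w+\rho\bn_q(\w)$ and $\tw'=\w'+\rho\bn_q(\w')$. Then
\begin{align}
\norm{M_q(\w)-M_q(\w')}&\le\Big(1+12\eta\kappa\big(P_q(\tw)+P_q(\tw')\big)\Big)\norm{\w-\w'},\label{eq:sam1}\\
\norm{M_q(\w)-M_{q^{-i}}(\w)}&\le2\eta\,q_i\,p(h_i(\tw)).\label{eq:sam2}
\end{align}
\end{lemma}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:small}}
We first bound the trajectory, then its sensitivity to one example. The two propositions below hold for almost every sample and every sequence of mini-batches. They are proved in Appendix~\ref{ap:props}.

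\begin{proposition}[Convergence Bounds]\label{prop:conv}
Let $q_t'\le q_t$ be weight vectors, with the inequality taken entrywise. Let $\w_{t+1}=\w_t-\eta\nabla F_{q'_t}(\tw_t)$, where $\tw_t$ is any point with $\norm{\tw_t-\w_t}\le\rho$. Then
\[
\eta\sum_{t=1}^TP_{q'_t}(\tw_t)\le3K,\qquad\eta\sum_{t=1}^TF_{q'_t}(\tw_t)\le\frac32g^2.
\]
Moreover, $\norm{\w_t-\w_1}\le3g$ and $\max_j\|\w_t^{(j)}-\w_1^{(j)}\|\le1$ for all $t\in[T]$.
\end{proposition}

Let $\vv_t$ be the run with $\rho=0$ and the same weights $q_t$ as the SAM run $\w_t$. Let $\w_t^{-i}$ and $\vv_t^{-i}$ be the corresponding runs with weights $q_t^{-i}$. All four start at $\w_1$, and Proposition~\ref{prop:conv} applies to each.

\begin{proposition}[Stability Bounds]\label{prop:stab}
For every $t\in[T]$:
\begin{enumerate}
\item[(i)] $\sum_i\|\vv_t-\vv_t^{-i}\|\le4K$.
\item[(ii)] $\norm{\w_t-\vv_t}\le4\eta\rho T$ and $\norm{\w_t-\vv_t}^2\le40\rho K$.
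\item[(iii)] Under the hypotheses of Theorem~\ref{thm:main}, if $n\ge2g^2/s^2$, then $\sum_i\|\w_t-\w_t^{-i}\|\le180K$.
\end{enumerate}
\end{proposition}

The iterate $\w_T^{-i}$ is independent of $\z_i$, so $\E F_D(\w_T^{-i})=\E F(\w_T^{-i};\z_i)$. Since every $F(\cdot;\z)$ is $1$-Lipschitz, the usual leave-one-out argument \cite{leiying,sk22} gives
\begin{equation}\label{eq:loo}
\E\left[F_D(\w_T)-F_S(\w_T)\right]\le\frac2n\sum_{i=1}^n\E\norm{\w_T-\w_T^{-i}}.
\end{equation}
The same inequality holds for $\vv_T$, whose expected gap is thus at most $8K/n$ by (i). Replacing $\vv_T$ by $\w_T$ changes the gap by at most $2\norm{\w_T-\vv_T}\le8\eta\rho T$. This proves Theorem~\ref{thm:small}.

If $n\ge2g^2/s^2$, Theorem~\ref{thm:main} follows from \eqref{eq:loo} and (iii). Now let $n<2g^2/s^2$. On the ball $\norm{\w-\w_1}\le3g$, which contains $\w_T$, linearizing $h$ at $\w_1$ changes every loss by at most $9\kappa g^2/2\le s/7$. For the linearized model, symmetrization and contraction \cite[Chapter 26]{ssbd} bound the expected supremum of the gap over the ball by $6g/\sqrt n$. Hence the expected gap is at most
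\[
\frac{6g}{\sqrt n}+\frac{2s}7\le\Big(6\sqrt2+\frac47\Big)\frac Kn\le\frac{10K}n.
\]
This completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Proof of Theorem~\ref{thm:pop}}
At a large radius we use only that SAM stays close to the stable run $\vv_t$. The distance need not be small, so a Lipschitz estimate does not suffice. The following result, proved in Appendix~\ref{ap:transfer}, divides the squared distance by $n$. Let $S^{i}$ be $S$ with $\z_i$ replaced by an independent copy, and let
\[
\mathcal W=\big\{\w:\max\nolimits_j\|\w^{(j)}-\w_1^{(j)}\|\le1\big\}.
\]

\begin{proposition}[Transfer Bounds]\label{prop:transfer}
Let $A$ and $B$ be measurable maps from samples to parameters, with $A(S)\in\mathcal W$ almost surely. Put
\[
\Gamma=\sum_{i=1}^n\E\norm{B(S)-B(S^i)}+\E\norm{A(S)-B(S)}^2.
\]
Then
\begin{equation}\label{eq:tr1}
\E\,\Err(A(S))\lesssim\frac1n\sum_{i=1}^n\E\,e^{-h_i(A(S))_+}+\frac\Gamma n.
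\end{equation}
If almost surely $F(A(S);\z)\le F_{\max}$ for all $\z\in\mathcal Z$, then for every $H\ge1$,
\begin{equation}\label{eq:tr2}
\E F_D(A(S))\lesssim\E F_S(A(S))+\frac{H\Gamma}n+F_{\max}e^{-H}.
\end{equation}
\end{proposition}

Condition on the mini-batches and take $A=\w_t$ and $B=\vv_t$. Proposition~\ref{prop:conv} gives $A\in\mathcal W$. The run $\vv_t^{-i}$ is the same for $S$ and $S^i$, so Proposition~\ref{prop:stab} gives $\Gamma\le8K+40\rho K$. Realizability of the sample $(\z,\dots,\z)$ gives $F(\w_t;\z)\le\epsilon+4g\le5g$ on $\mathcal Z$. With $H=\log(eT)$, averaging \eqref{eq:tr2} over the mini-batches yields
\begin{equation}\label{eq:each}
\E F_D(\w_t)\lesssim\E F_S(\w_t)+\frac{(1+\rho)K\log(eT)}n+\frac gT,\qquad t\in[T].
\end{equation}
By convexity of $f$ and \eqref{eq:basic},
\[
F_{q_t}(\tw_t)\ge F_{q_t}(\w_t)+\rho\norm{\nabla F_{q_t}(\w_t)}-\frac{\kappa\rho^2}2P_{q_t}(\w_t)\ge\frac12F_{q_t}(\w_t).
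\]
Proposition~\ref{prop:conv} then gives
\begin{equation}\label{eq:train}
\frac1T\sum_{t=1}^TF_{q_t}(\w_t)\le\frac{3g^2}{\eta T}.
\end{equation}
Since $q_t$ is independent of $(S,\w_t)$, we have $\E F_{q_t}(\w_t)=\E F_S(\w_t)$. Part (a) follows from \eqref{eq:each}, \eqref{eq:train} and $g/T\le g^2/(\eta T)$.

For the logistic loss, $e^{-a_+}\le2p(a)$. By \eqref{eq:sc2}, the first term of \eqref{eq:tr1} is thus at most $2\E P_{q_t}(\w_t)\le2e\,\E P_{q_t}(\tw_t)$. Its average over $t$ is at most $6eK/(\eta T)$, which proves (b).

For (c), let $q$ be uniform and write $F_t=F_S(\w_t)$ and $\tilde P_t=P_q(\tw_t)$. By \eqref{eq:sc2}, $P_q(\w_t)\le e\tilde P_t$ and $\tilde P_t\le eF_t$, and the Hessian has norm at most $3F_t$ between $\w_t$ and $\w_{t+1}$. Inequality \eqref{eq:two2} for the pair $(\tw_t,\w_t)$ gives
\[
\inner{\nabla F_S(\tw_t)}{\nabla F_S(\w_t)}\ge-2\kappa\tilde P_tF_t.
\]
This is also true, trivially, if $\tw_t=\w_t$. Taylor's theorem now yields
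\[
F_{t+1}\le F_t\big(1+\eta\tilde P_t(2\kappa+5\eta F_t)\big).
\]
By \eqref{eq:train}, some $k\le T$ has $F_k\le\phi:=3g^2/(\eta T)$. If $F_k,\dots,F_t\le2\phi$ and $t<T$, then
\[
F_{t+1}\le\phi\exp\big(3K(2\kappa+30g^2/T)\big)\le\phi\,e^{3/16+9/20}<2\phi.
\]
By induction $F_T\le2\phi$, and \eqref{eq:each} proves (c).\qed

\section{Related works}\label{sc:related}
\subsection{Sharpness-Aware Minimization}
\paragraph*{Dynamics at a Fixed Radius.}
With a fixed radius, SAM need not converge to a minimizer \cite{siyun}. On quadratics it oscillates along the top eigendirection \cite{blb}, and its edge of stability depends on the gradient norm \cite{lb}. Theorem~\ref{thm:radius} uses this mechanism and shows that the oscillation amplifies sampling noise in the generalization gap. The implicit bias of SAM on separable data is studied in \cite{moon}.

\paragraph*{Stability of SAM.}
Tan et al.\ \cite{tan} prove that the unnormalized update is a contraction for strongly convex losses. Sun and Lin \cite{sunlin} keep the normalization and pay an additive error in each step. To our knowledge, Lemma~\ref{lem:sam} is the first expansiveness bound for normalized SAM on these networks without such an error.

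\subsection{Generalization in Neural Networks}
\paragraph*{Interpolation and Stability.}
We use the stability framework of \cite{be,hrs,leiying}. Its combination with realizability and self-boundedness is due to Schliserman and Koren \cite{sk22} for convex problems and to Taheri and Thrampoulidis \cite{tt} for shallow networks. Our order of argument, from trajectory to stability to gap, follows \cite{tt,sunlin}. The extension to deep networks in \cite{ttm} also has a gap of order $g^2/n$.

Using convexity in the margin and tracking the average slope are ideas from Ji and Telgarsky \cite{jt}. The shift in Lemma~\ref{lem:comp} is a relative of the split comparator of Wu et al.\ \cite{wbty}, who also obtain a classification error with a single logarithm for one-pass SGD on linear models.

The risk lower bound of order $\log^2T/(\gamma^2n)$ in \cite{sk23} uses a loss that grows quadratically, so it is consistent with Corollary~\ref{cor:gap}. The example in Theorem~\ref{thm:rate} borrows from \cite{sk23} the idea of frequent points that push the iterate against rare ones.

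\paragraph*{Information-Theoretic Bounds.}
Proposition~\ref{prop:transfer} rests on the fast-rate bound and the composition property for conditional mutual information of Steinke and Zakynthinou \cite{sz}. The bound on information by a sum of one-coordinate terms appears in \cite{fs}. Adding Gaussian noise to a stable deterministic algorithm is used in \cite{hrvg}. Plain parameter noise can bias a network of width $m$ by an amount of order $\sqrt m$. We remove this bias with antithetic multilevel Monte Carlo; see \cite{giles}.

\section{Conclusion}\label{sc:con}
At a constant step size, normalized SAM on interpolating shallow networks has a generalization gap $O(\log T/(\gamma^2n))$ up to a radius of the order of the margin, and this order is sharp. At every radius up to $1$ it still attains fast population rates. At $T=n$ the worst-case population rates of full-batch SAM are the same for all these radii, including $\rho=0$. An advantage of SAM over GD in this regime must therefore come from structure beyond the margin.

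Several questions remain. For small step sizes, our results place the threshold radius only between the orders $\gamma$ and $\gamma/\eta$. We do not know whether Theorem~\ref{thm:main} needs Assumption~\ref{as:sc}, and we do not claim that the factor $\gamma^{-4}$ in the width is optimal. All bounds are in expectation and concern one hidden layer with a smooth activation.

\appendix

\section{Realizability under NTK Separability}\label{ap:ntk}
\begin{proof}[Proof of Proposition~\ref{prop:ntk}]
By \eqref{eq:basic}, $\gamma\le1$. Since $s\ge4$, we have $\rho\le s/4$ and $32(K+\rho^2)\le520s/\gamma^2\le\sqrt m$. Also $\eta T\epsilon e^s=\eta Te^{-s}\le\gamma^{-2}\le g^2$. This verifies \eqref{eq:P}. As in \cite{tt}, take $\uu=\w_1+g\w_*$. Taylor's theorem gives
\[
h_i(\uu)\ge-C_0+\gamma g-\frac{\kappa g^2}2\ge-s+4s-\frac s{64}\ge2s,
\]
so $F(\uu;\z_i)\le e^{-2s}$ for every $i$. Finally, $F(\w_1;\z)\ge e^{-C_0}\log2\ge e^{-s}=e^s\epsilon$.
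\end{proof}

\section{Properties of the Network and of One SAM Step}\label{ap:lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:comp}]
Fix $i$ and put $a=h_i(\w)$ and $b=h_i(\uu)$. By \eqref{eq:basic},
\[
\inner{\nabla F(\w;\z_i)}{\w-\uu}=p(a)\inner{\nabla h_i(\w)}{\uu-\w}\ge p(a)\Big(b-a-\frac\kappa2\norm{\w-\uu}^2\Big).
\]
Convexity gives $f(b-s)\ge f(a)-p(a)(b-s-a)$, and self-boundedness gives $f(b-s)\le e^sf(b)$. Therefore $p(a)(b-a)\ge f(a)+s\,p(a)-e^sf(b)$. Multiply by $q_i$ and sum.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Put $a_i=h_i(\w)$ and $b_i=h_i(\w')$. The bound on $\norm{\dd}$ follows from
\[
-\dd=\sum_iq_i\Big[\big(p(a_i)-p(b_i)\big)\frac{\nabla h_i(\w)+\nabla h_i(\w')}2+\frac{p(a_i)+p(b_i)}2\big(\nabla h_i(\w)-\nabla h_i(\w')\big)\Big].
\]
Both $\inner{\nabla h_i(\w)}{\bd}$ and $\inner{\nabla h_i(\w')}{\bd}$ are within $\kappa\norm{\bd}^2/2$ of $a_i-b_i$. Since $p$ is nonincreasing,
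\[
\inner{\dd}{\bd}\ge Q-\frac\kappa2\bar P\norm{\bd}^2,\qquad Q:=\sum_iq_i\,|p(a_i)-p(b_i)|\,|a_i-b_i|.
\]
As $p$ is $1$-Lipschitz, Cauchy--Schwarz gives $E^2\le Q$. Using $\bar P\le2$,
\[
\norm{\bd-\eta\dd}^2\le\norm{\bd}^2-2\eta Q+\eta\kappa\bar P\norm{\bd}^2+2\eta^2Q+\frac{(\eta\kappa\bar P)^2}2\norm{\bd}^2\le(1+2\eta\kappa\bar P)\norm{\bd}^2.
\]
Under Assumption~\ref{as:sc} we have $f''\le p$, so $|p(a_i)-p(b_i)|\le(p(a_i)+p(b_i))|a_i-b_i|$. Cauchy--Schwarz now gives $E^2\le\bar PQ$, which proves \eqref{eq:two2}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
Define $a_*$ by $f(a_*)=e^s\epsilon$. By hypothesis and continuity, $h(\w_1;\z)\le a_*$ on $\mathcal Z$. Take any $S'\in\mathcal Z^n$, let $\bar h$ be the average margin over $S'$, and choose $\uu$ with $\norm{\uu-\w_1}\le g$ and $F_{S'}(\uu)\le\epsilon$. Jensen's inequality gives $f(\bar h(\uu))\le\epsilon\le f(a_*+s)$. Hence
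\[
\bar h(\uu)-\bar h(\w_1)\ge s.
\]
Since $\bar h$ is $1$-Lipschitz, $s\le g$. The segment from $\w_1$ to $\uu$ lies within distance $4g$ of $\w$. Integrating $\nabla\bar h$ along it gives
\[
s\le g\norm{\nabla\bar h(\w)}+4\kappa g^2\le g\norm{\nabla\bar h(\w)}+\frac s8.
\]
Thus $\norm{\nabla\bar h(\w)}\ge7s/(8g)$ for every $S'\in\mathcal Z^n$.

We pass to arbitrary weights by Maurey's sampling argument \cite{pisier}. We may assume $q\ne0$. Draw the $n$ points of $S'$ independently from $S$, choosing $\z_i$ with probability $q_ip(h_i(\w))/P_q(\w)$. Then $\nabla\bar h(\w)$ is an average of $n$ independent vectors of norm at most $1$ with mean $-\nabla F_q(\w)/P_q(\w)$. Therefore
\[
\frac{49s^2}{64g^2}\le\E_{S'}\norm{\nabla\bar h(\w)}^2\le\frac{\norm{\nabla F_q(\w)}^2}{P_q(\w)^2}+\frac1n.
\]
The claim follows from $1/n\le s^2/(2g^2)$ and $49/64-1/2\ge1/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sam}]
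We may assume $q\ne0$. Lemma~\ref{lem:margin} gives $\rho\le\gamma_0/50\le1/100$, so $e^{3\rho}\le2$.

Let $\tilde\bd,\dd,\bar P,E$ be the quantities of Lemma~\ref{lem:two} for the pair $(\tw,\tw')$. Let $\bd,\dd_0,\bar P_0,E_0$ be those for the pair $(\w,\w')$. By \eqref{eq:sc2}, $\bar P/2\le\bar P_0\le2\bar P$. Write $\bn=\bn_q(\w)$, $\bn'=\bn_q(\w')$ and
\[
b=\rho\norm{\bn-\bn'},\qquad\alpha=E/\bar P,\qquad\zeta=\sqrt\kappa\norm{\bd}.
\]

\textbf{Step 1: the two ascent directions.} Put $r_i=h_i(\tw)-h_i(\w)$ and $r_i'=h_i(\tw')-h_i(\w')$, so that $|r_i|,|r_i'|\le\rho$. For fixed $\bn$, the function $\vv\mapsto h_i(\vv+\rho\bn)-h_i(\vv)$ is $\rho\kappa$-Lipschitz. Hence
\[
|r_i-r_i'|\le\rho\kappa\norm{\bd}+b.
\]
Apply \eqref{eq:sc1} with the shift $r_i$, and then use $f''\le p$:
\begin{align*}
|p(h_i(\w))-p(h_i(\w'))|&\le e^\rho\,\big|p(h_i(\tw))-p\big(h_i(\tw')+r_i-r_i'\big)\big|\\
&\le e^\rho\,|p(h_i(\tw))-p(h_i(\tw'))|+e^{3\rho}p(h_i(\tw'))\,|r_i-r_i'|.
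\end{align*}
Summing with weights $q_i$ gives $E_0\le2\bar P(\alpha+b+\rho\kappa\norm{\bd})$. By \eqref{eq:two1} and $\kappa\norm{\bd}\le\zeta$,
\[
\norm{\dd_0}\le E_0+\kappa\bar P\norm{\bd}\le2\bar P(\alpha+b+\zeta).
\]
Any nonzero vectors $\bm a,\bm a'$ satisfy
\begin{equation}\label{eq:unit}
\norm{\frac{\bm a}{\norm{\bm a}}-\frac{\bm a'}{\norm{\bm a'}}}\le\frac{2\norm{\bm a-\bm a'}}{\max\{\norm{\bm a},\norm{\bm a'}\}}.
\end{equation}
By Lemma~\ref{lem:margin}, the larger of $\norm{\nabla F_q(\w)}$ and $\norm{\nabla F_q(\w')}$ is at least $\gamma_0\bar P_0/2\ge\gamma_0\bar P/4$. Thus
\[
b\le\frac{8\rho\norm{\dd_0}}{\gamma_0\bar P}\le\frac{16\rho}{\gamma_0}(\alpha+b+\zeta)\le\frac{\alpha+b+\zeta}3,\qquad\text{so}\qquad 2b\le\alpha+\zeta.
\]

\textbf{Step 2: proof of \eqref{eq:sam1}.} We have $\|\tilde\bd-\bd\|=b$. Step 1 and \eqref{eq:two1} give
\[
\sqrt\kappa\,\|\tilde\bd\|\le\frac{\alpha+3\zeta}2,\qquad\norm{\dd}\le\bar P\,\frac{5\alpha+3\zeta}4.
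\]
By \eqref{eq:two2}, $\inner{\dd}{\bd}\ge\bar P\alpha^2-\frac\kappa2\bar P\|\tilde\bd\|^2-b\norm{\dd}$. Since $\eta\bar P\le1/6$,
\begin{align*}
\frac{\norm{\bd-\eta\dd}^2-\norm{\bd}^2}{\eta\bar P}
&\le-2\alpha^2+\frac{(\alpha+3\zeta)^2}4+\frac{(\alpha+\zeta)(5\alpha+3\zeta)}4+\frac{(5\alpha+3\zeta)^2}{96}\\
&=-\frac{23}{96}\alpha^2+\frac{61}{16}\alpha\zeta+\frac{99}{32}\zeta^2
\le-\frac{\alpha^2}5+4\alpha\zeta+4\zeta^2\le24\zeta^2.
\end{align*}
As $M_q(\w)-M_q(\w')=\bd-\eta\dd$, taking square roots proves \eqref{eq:sam1}.

\textbf{Step 3: proof of \eqref{eq:sam2}.} Put $q'=q^{-i}$ and $\pi=q_ip(h_i(\tw))$. Then $\norm{\nabla F_q(\tw)-\nabla F_{q'}(\tw)}\le\pi$, which settles the case $q'=0$. Otherwise, \eqref{eq:sc1} gives $\norm{\nabla F_q(\w)-\nabla F_{q'}(\w)}\le2\pi$. By \eqref{eq:unit} and Lemma~\ref{lem:margin},
\[
\norm{\bn_q(\w)-\bn_{q'}(\w)}\le\frac{4\pi}{\gamma_0P_q(\w)}.
\]
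By \eqref{eq:sc2}, $\nabla F_{q'}$ is $4P_q(\w)$-Lipschitz on the ball of radius $\rho$ about $\w$. Therefore
\[
\norm{M_q(\w)-M_{q'}(\w)}\le\eta\pi+\frac{16\eta\rho\pi}{\gamma_0}\le2\eta\pi.\qedhere
\]
\end{proof}

\section{Omitted Proofs of the Convergence and Stability Bounds}\label{ap:props}
\begin{proof}[Proof of Proposition~\ref{prop:conv}]
Let $\uu$ be given by Assumption~\ref{as:real}. In both variants, $F_{q_t'}(\uu)\le\epsilon$ for every $t$. Write $\tilde F_t=F_{q_t'}(\tw_t)$ and $\tilde P_t=P_{q_t'}(\tw_t)$.

We show by induction that $\norm{\w_t-\uu}^2\le3g^2$. This holds for $t=1$. If it holds for all $t\le k$, where $k\le T$, then $\frac\kappa2\norm{\tw_t-\uu}^2\le\kappa(3sK+\rho^2)\le s/8$ for these $t$. Lemma~\ref{lem:comp} at $\tw_t$ and \eqref{eq:basic} give
\begin{align*}
\norm{\w_{t+1}-\uu}^2&\le\norm{\w_t-\uu}^2-2\eta\Big(\tilde F_t+\frac{7s}8\tilde P_t-e^s\epsilon\Big)+2\eta\rho\tilde P_t+\eta^2\tilde P_t\\
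&\le\norm{\w_t-\uu}^2-2\eta\tilde F_t-\eta s\tilde P_t+2\eta e^s\epsilon.
\end{align*}
Summing over $t\le k$ and using \eqref{eq:P},
\[
\norm{\w_{k+1}-\uu}^2+2\eta\sum_{t\le k}\tilde F_t+\eta s\sum_{t\le k}\tilde P_t\le3g^2.
\]
This closes the induction and bounds both sums. It also gives $\norm{\w_t-\w_1}\le(1+\sqrt3)g\le3g$. Each block of $\nabla F_{q_t'}(\tw_t)$ has norm at most $\kappa\tilde P_t$, so each neuron moves by at most $3\kappa K\le1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
We use repeatedly that $x_1=0$ and $x_{t+1}\le(1+a_t)x_t+b_t$, with all terms nonnegative, imply $x_t\le\exp(\sum_ka_k)\sum_kb_k$.

(i) Apply \eqref{eq:two1} with weights $q_t^{-i}$ to the pair $(\vv_t,\vv_t^{-i})$:
\[
\|\vv_{t+1}-\vv_{t+1}^{-i}\|\le(1+\eta\kappa\bar P_t)\|\vv_t-\vv_t^{-i}\|+\eta q_{t,i}\,p(h_i(\vv_t)),
\]
where $\bar P_t=P_{q_t}(\vv_t)+P_{q_t^{-i}}(\vv_t^{-i})$. Proposition~\ref{prop:conv} gives $\eta\sum_t\bar P_t\le6K$. Unrolling and summing over $i$ gives the bound $e^{6/32}\cdot3K\le4K$.

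(ii) Put $\bD_t=\w_t-\vv_t$ and $\bar P_t=P_{q_t}(\tw_t)+P_{q_t}(\vv_t)$. Again $\eta\sum_t\bar P_t\le6K$, and so $\kappa\norm{\bD_t}\le6\kappa K\le1$. Apply \eqref{eq:two1} to $(\w_t,\vv_t)$. Since $P_{q_t}$ is $1$-Lipschitz and $\nabla F_{q_t}$ is $2$-Lipschitz,
\[
\norm{\bD_{t+1}}\le\big(1+\eta\kappa(\bar P_t+\rho)\big)\norm{\bD_t}+2\eta\rho\le(1+\eta\kappa\bar P_t)\norm{\bD_t}+3\eta\rho.
\]
Hence $\norm{\bD_t}\le3e^{6/32}\eta\rho T\le4\eta\rho T$.

For the second bound, apply \eqref{eq:two1} to $(\tw_t,\vv_t)$. With $\bd=\tw_t-\vv_t$ and the corresponding $\dd$, we have $\bD_{t+1}=\bD_t-\eta\dd$ and $\norm{\dd}\le\bar P_t$. Thus
\begin{align*}
\norm{\bD_{t+1}}^2-\norm{\bD_t}^2&=\norm{\bd-\eta\dd}^2-\norm{\bd}^2+2\eta\inner{\dd}{\tw_t-\w_t}\\
&\le2\eta\kappa\bar P_t\big(2\norm{\bD_t}^2+2\rho^2\big)+2\eta\rho\bar P_t\le4\eta\kappa\bar P_t\norm{\bD_t}^2+3\eta\rho\bar P_t.
\end{align*}
Unrolling gives $\norm{\bD_t}^2\le e^{24/32}\cdot18\rho K\le40\rho K$.

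(iii) Insert the intermediate point $M_{q_t^{-i}}(\w_t)$. Use \eqref{eq:sam1} with weights $q_t^{-i}$ and \eqref{eq:sam2} with weights $q_t$:
\[
\|\w_{t+1}-\w_{t+1}^{-i}\|\le(1+12\eta\kappa\bar P_t)\|\w_t-\w_t^{-i}\|+2\eta q_{t,i}\,p(h_i(\tw_t)).
\]
The two ascent points at $\w_t$ are within distance $2\rho$ of each other. By \eqref{eq:sc2} we may therefore take $\bar P_t=2P_{q_t}(\tw_t)+P_{q_t^{-i}}(\tw_t^{-i})$, and then $\eta\sum_t\bar P_t\le9K$. Unrolling and summing over $i$ gives the bound $e^{108/32}\cdot6K\le180K$.
\end{proof}

\section{Proof of the Transfer Bounds}\label{ap:transfer}
We first show that the output of the network can be estimated from noisy linear measurements of its weights, with no dependence on $m$ or $d$.

\begin{lemma}\label{lem:sketch}
There is an absolute constant $c_0$ with the following property. For every $\tau>0$ there are a random matrix $\Lambda$ and a measurable function $\hat h$ such that $\E\norm{\Lambda\vv}^2\le c_0\norm{\vv}^2/\tau^2$ for all $\vv$, and
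\[
\E\exp\Big(\frac{|\hat h(\Lambda,\Lambda\w+\bxi;\z)-h(\w;\z)|}\tau\Big)\le2\qquad\text{for all }\w\in\mathcal W,\ \z\in\mathcal Z.
\]
Here $\bxi$ is a standard Gaussian vector independent of $\Lambda$.
\end{lemma}
\begin{proof}
We use the norm $\norm{X}_{\psi_1}=\inf\{c>0:\E e^{|X|/c}\le2\}$. It suffices to achieve $\|\hat h-h\|_{\psi_1}\lesssim\tau$, since $\tau$ can then be rescaled. By Bernstein's inequality \cite[Section 2.8]{vershynin}, the average $\bar X$ of $k$ independent copies of $X$ satisfies
\begin{equation}\label{eq:bern}
\|\bar X-\E X\|_{\psi_1}\lesssim\norm{X}_{\psi_1}/\sqrt k.
\end{equation}
Let $\varphi_j(\bt)=y\varsigma_j\big(\sigma(\inner{\bt}{\x})-\sigma(\langle\w_1^{(j)},\x\rangle)\big)$, and let $J$ be uniform on $[m]$. For $\w\in\mathcal W$,
\[
h(\w;\z)=h(\w_1;\z)+\sqrt m\,\E_J\varphi_J(\w^{(J)}),\qquad|\varphi_j(\w^{(j)})|\le1.
\]
If $\tau>\sqrt m$, take $\Lambda=0$ and $\hat h=h(\w_1;\z)$. Otherwise let $N=m/\tau^2\ge1$, choose the integer $l_*$ with $N<2^{l_*}\le2N$, and set $N_l=\lceil2^{-3l/2}N\rceil$ for $0\le l<l_*$.

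At each level $l$, draw $N_l$ independent uniform indices $J$. For each of them, $\Lambda$ contains two copies of the map $\w\mapsto2^{l/2}\w^{(J)}$. Then
\[
\E\norm{\Lambda\vv}^2=\frac{2\norm{\vv}^2}m\sum_{l<l_*}2^lN_l\le\frac{2\norm{\vv}^2}m\Big(N\sum_{l\ge0}2^{-l/2}+2N\Big)\le\frac{11\norm{\vv}^2}{\tau^2}.
\]
For an index $J$ at level $l$, the data $(\Lambda,\Lambda\w+\bxi)$ reveal $J$ and two vectors $\bt,\bt'$. Given $J$, these are independent with law $\mathcal N(\w^{(J)},2^{-l}I)$. Form
\[
X_l=\varphi_J\Big(\frac{\bt+\bt'}2\Big)-\frac{\varphi_J(\bt)+\varphi_J(\bt')}2,
\]
and at level $0$ also form $X_*=\varphi_J(\bt)$. Let $\bar X_l$ and $\bar X_*$ be the averages over the indices of their level, and define
\[
\hat h=h(\w_1;\z)+\sqrt m\Big(\bar X_*+\sum_{l<l_*}\bar X_l\Big).
\]
Let $\mu_l$ be the mean of $\varphi_J(\bt)$ when $\bt\sim\mathcal N(\w^{(J)},2^{-l}I)$. Then $\E X_*=\mu_0$ and $\E X_l=\mu_{l+1}-\mu_l$, so $\E\hat h=h(\w_1;\z)+\sqrt m\,\mu_{l_*}$. Since $|\sigma''|\le1$,
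\[
|\E\hat h-h(\w;\z)|\le\sqrt m\,2^{-l_*}\le\sqrt m/N\le\tau.
\]
Moreover, $|X_*|\le1+|\langle\bt-\w^{(J)},\x\rangle|$ and $|X_l|\le\inner{\bt-\bt'}{\x}^2/8$. Hence $\norm{X_*}_{\psi_1}\lesssim1$ and $\norm{X_l}_{\psi_1}\lesssim2^{-l}$. By \eqref{eq:bern} and the triangle inequality,
\[
\|\hat h-\E\hat h\|_{\psi_1}\lesssim\sqrt m\sum_{l<l_*}\frac{2^{-l}}{\sqrt{N_l}}\le\sqrt{\frac mN}\sum_{l\ge0}2^{-l/4}\lesssim\tau.\qedhere
\]
\end{proof}

We use the following result of Steinke and Zakynthinou \cite[Theorem 1.2]{sz}. Let $Z$ be an $n\times2$ array of independent draws from $D$. Let $U$ be uniform on $\{0,1\}^n$ and independent of $Z$, and let $S=Z_U$ take from row $i$ the entry selected by $U_i$. For the output $W$ of any randomized algorithm run on $S$, and any loss $\ell$ with values in $[0,1]$,
\begin{equation}\label{eq:cmi}
\E\,\E_{\z\sim D}\,\ell(W,\z)\le\frac2n\sum_{i=1}^n\E\,\ell(W,\z_i)+\frac3n\,I(W;U\mid Z),
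\end{equation}
where $I$ denotes mutual information in nats.

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
We abbreviate $A=A(S)$ and $B=B(S)$.

\textbf{Step 1: information.} Fix $\tau>0$ and take $\Lambda,\bxi$ from Lemma~\ref{lem:sketch}, independent of $(Z,U)$. Let $W=(\Lambda,Y)$ with $Y=\Lambda A+\bxi$. Split $\bxi=\bxi_1+\bxi_2$ into independent $\mathcal N(\bm0,I/2)$ vectors, and put
\[
Y_1=\Lambda B+\bxi_1,\qquad Y_2=\Lambda(A-B)+\bxi_2.
\]
Then $Y=Y_1+Y_2$, and $Y_1,Y_2$ are independent given $(U,Z,\Lambda)$. Data processing, the chain rule and independence of the $U_i$ give
\[
I(W;U\mid Z)\le I(Y_1;U\mid Z,\Lambda)+I(Y_2;U\mid Z,\Lambda)\le\sum_iI(Y_1;U_i\mid U_{-i},Z,\Lambda)+I(Y_2;U\mid Z,\Lambda).
\]
Mutual information is at most the average Kullback--Leibler divergence of the conditional laws from any fixed law. For Gaussians with covariance $I/2$, this divergence is the squared distance between the means. The last term is therefore at most $\E\norm{\Lambda(A-B)}^2$. For fixed $(U_{-i},Z,\Lambda)$, the information about the bit $U_i$ is at most $1$ and at most $\norm{\Lambda(B(S)-B(S^i))}^2$, where $S^i$ is obtained by flipping $U_i$. Jensen's inequality in $\Lambda$ now gives
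\[
I(W;U\mid Z)\le\mathcal I(\tau):=\sum_i\E\min\Big\{1,\frac{c_0\norm{B(S)-B(S^i)}^2}{\tau^2}\Big\}+\frac{c_0\E\norm{A-B}^2}{\tau^2}.
\]
For $a\ge0$ we have $\min\{1,a^2\}\le a$ and $\int_0^\infty\min\{1,a^2/\tau^2\}\,d\tau=2a$. Hence
\begin{equation}\label{eq:info}
\mathcal I(1/2)+\int_{1/2}^\infty\mathcal I(\tau)\,d\tau\lesssim\Gamma.
\end{equation}

\textbf{Step 2: one threshold.} For $b\in\R$, apply \eqref{eq:cmi} to $\ell(W,\z)=\bm1\{\hat h(W;\z)\le b+2\tau\}$. Fix $S$ and $\z$, and write $h=h(A;\z)$. Lemma~\ref{lem:sketch} and Markov's inequality give
\[
\frac12\,\bm1\{h\le b\}\le\E_{\Lambda,\bxi}\,\ell(W,\z)\le2e^2\,e^{-(h-b)_+/\tau}.
\]
Therefore
\begin{equation}\label{eq:thr}
\E\,\PP_{\z\sim D}\big(h(A;\z)\le b\big)\le\frac{60}n\sum_i\E\,e^{-(h_i(A)-b)_+/\tau}+\frac{6\,\mathcal I(\tau)}n.
\end{equation}
Taking $b=0$ and $\tau=1/2$ proves \eqref{eq:tr1}.

\textbf{Step 3: integration.} Put $b(r)=f^{-1}(r)$ and $\tau(r)=\frac12\max\{1,r/H\}$. We have
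\[
F_D(A)=\int_0^{F_{\max}}\PP_{\z\sim D}\big(h(A;\z)\le b(r)\big)\,dr,
\]
and we apply \eqref{eq:thr} with $b(r)$ and $\tau(r)$. By \eqref{eq:info},
\[
\int_0^\infty\mathcal I(\tau(r))\,dr=H\,\mathcal I(1/2)+2H\int_{1/2}^\infty\mathcal I(\tau)\,d\tau\lesssim H\Gamma.
\]
It remains to integrate $\psi(r)=e^{-(a-b(r))_+/\tau(r)}$ for a fixed margin $a$. The range $r\le2f(a)$ contributes at most $2f(a)$. If $2f(a)<r\le H$, then $r=f(b(r))\le e^{a-b(r)}f(a)$, so $\psi(r)\le(f(a)/r)^2$. If $r>\max\{2f(a),H\}$, then $a-b(r)\ge r-f(a)\ge r/2$, so $\psi(r)\le e^{-H}$. Thus
\[
\int_0^{F_{\max}}\psi(r)\,dr\le3f(a)+F_{\max}e^{-H}.
\]
Taking $a=h_i(A)$ and averaging proves \eqref{eq:tr2}.
\end{proof}

\section{Proofs of the Lower Bounds}\label{ap:lower}
For $\sigma(a)=a$ the network is $\inner{\bt}{\x}$ with $\bt=m^{-1/2}\sum_j\varsigma_j\w^{(j)}$. The matrix of the map $\w\mapsto\bt$ has orthonormal rows. Hence SAM on $\w$ induces SAM on $\bt$ with the same $\eta$ and $\rho$, and the NTK margin equals the linear margin. Only the product $y\x$ matters, so we take $y=1$.

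\begin{proof}[Proof of Theorem~\ref{thm:radius}]
Let $\x=(\gamma,\xi/2)$, where $\xi$ is a uniform sign. Write $\bt=(a,b)$ and let $\mu$ be the sample mean of $\xi$. Then $F_S=F^{\mu}$ and $F_D=F^{0}$, where
\[
F^\mu(a,b)=\frac{1+\mu}2f(\gamma a+b/2)+\frac{1-\mu}2f(\gamma a-b/2).
\]
Since $\partial_aF^\mu<0$ everywhere, the iterates $(a_t,b_t)$ are smooth functions of $\mu\in[-1,1]$.

At $\mu=0$ we have $b_t=0$, the ascent point is $(a_t-\rho,0)$, and $0\le\gamma a_t\le\eta\gamma^2t\le1$. Let $\beta_t=\partial_\mu b_t|_{\mu=0}$, and from now on evaluate $a_t$ at $\mu=0$. The gap at step $T$ equals
\[
\tfrac12\,p(\gamma a_T)\beta_T\,\mu^2+O(|\mu|^3),
\]
with an implied constant independent of $n$. Since $\E\mu^2=1/n$ and $\E|\mu|^3=O(n^{-3/2})$, the limit in the theorem is $p(\gamma a_T)\beta_T/2$.

To first order in $(b,\mu)$ we have $\partial_bF^\mu=\big(f''(\gamma a)b-2\mu p(\gamma a)\big)/4$. At $b=\mu=0$ the gradient has norm $\gamma p(\gamma a)$. Let $k_t$ and $\tilde k_t$ be the values of $f''/p=1-p$ at $\gamma a_t$ and at $\gamma(a_t-\rho)$, and put $\omega=\rho/(4\gamma)$. The second coordinate of the ascent point has derivative $\beta_t+\omega(k_t\beta_t-2)$ in $\mu$. Differentiating the descent step gives
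\[
\beta_{t+1}=\beta_t-\lambda_t(\beta_t-\beta_t^*),\qquad\lambda_t=\frac{\eta f''(\gamma(a_t-\rho))}4(1+\omega k_t),\qquad\beta_t^*=\frac{2\omega+2/\tilde k_t}{1+\omega k_t}.
\]
As $\gamma(a_t-\rho)\in[-1/2,1]$, we have $k_t\in[1/2,1]$, $\tilde k_t\in[1/3,1]$ and $f''(\gamma(a_t-\rho))\ge1/6$. Hence $\lambda_t\ge\eta\rho/(192\gamma)\ge6$. Also $\beta_t^*\in[2,6]$, because it is a weighted average of $2/k_t$ and $2/\tilde k_t$.

Now $\beta_1=0$ and $\beta_2=\lambda_1\beta_1^*\ge12$. Whenever $|\beta_t|\ge12$,
\[
\beta_{t+1}/\beta_t=1-\lambda_t(1-\beta_t^*/\beta_t)\le-2.
\]
For even $T$ this gives $\beta_T\ge3\cdot2^T$. The theorem follows from $p(\gamma a_T)\ge p(1)\ge1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
In this proof, asymptotic notation refers to $n\to\infty$. It may depend on $\eta$ and $\gamma$, and it is uniform in $\rho\in[0,1]$.

Put $\lambda=\log n/(4\eta\gamma^2)\ge48\log n$ and $\pi=\lambda/n$. With probability $1-\pi$, let $\x$ be the \emph{common} point $(\gamma,0,\bm0)$. Otherwise let it be a \emph{rare} point $(-\gamma,\gamma,\bm e_k/2)$, where $\bm e_k$ is a standard basis vector and $k$ is uniform on $[n^5]$. The unit vector $(1,2,\bm0)/\sqrt5$ has margin $\gamma/\sqrt5\ge\gamma/3$.

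Let $N$ be the number of rare points in $S$, so that $\E N=\lambda$. Let $\mathcal E$ be the event that $N\le2\lambda$ and that these points are distinct. The Chernoff bound and a union bound give $\PP(\mathcal E^c)\le2n^{-3}$. We work on $\mathcal E$.

Write $\bt_t=(A_t/\gamma,B_t/\gamma,\bm c_t)$. The common point has margin $A_t$, and the rare point $k$ has margin $B_t-A_t+c_{t,k}/2$. For a sampled rare point, let $\tilde p_{t,k}$ be the value of $p$ at its margin after the ascent step. With sums over the sampled rare points and some $|r_t|\le1$,
\begin{gather*}
A_{t+1}=A_t+\eta\gamma^2\Big[\Big(1-\frac Nn\Big)p(A_t+r_t)-\frac1n\sum_k\tilde p_{t,k}\Big],\\
B_{t+1}=B_t+\frac{\eta\gamma^2}n\sum_k\tilde p_{t,k},\qquad c_{t+1,k}=c_{t,k}+\frac\eta{2n}\tilde p_{t,k}.
\end{gather*}
For unsampled $k$ we have $c_{t,k}=0$.

\textbf{Step 1: the common point.} Let $X_t=e^{A_t}$. The increment of $A_t$ is at most $\min\{1,\eta\gamma^2e^{1-A_t}\}$. Hence $X_{t+1}\le X_t+2e\eta\gamma^2\le X_t+1$, and $X_t\le t$. In the other direction, $e^Ap(A+1)\ge1/4$ for $A\ge0$. For large $n$ and $X_t\ge1$, this gives
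\[
X_{t+1}\ge X_t(1+A_{t+1}-A_t)\ge X_t+\eta\gamma^2\Big(\frac18-2\pi X_t\Big).
\]
The right side increases with $X_t$. By induction,
\[
X_t\ge\min\Big\{1+\frac{\eta\gamma^2(t-1)}{16},\ \frac1{32\pi}\Big\}.
\]
Therefore $A_t=\log n+O(\log\log n)$ for $n/\log n\le t\le n$.

\textbf{Step 2: the rare points.} For $t\le n$ we have $0\le B_t\le\eta\gamma^2N\le\frac12\log n$ and $0\le c_{t,k}\le\eta/2$. Thus, for $n/\log n\le t\le n$, every rare point has margin at most $-\frac13\log n$, both before and after the ascent step. On $\mathcal E$ this gives $\Err(\w_t)\ge\pi$ and $F_D(\w_t)\ge\frac\pi3\log n$. Since $\PP(\mathcal E)\ge1/2$, the last two claims of the theorem follow.

\textbf{Step 3: the gap.} Step 2 gives $\frac1n\sum_{t<n}\tilde p_{t,k}=1-O(1/\log n)$. Hence $B_n=\eta\gamma^2N+O(1)$, and $c_{n,k}=\eta/2+o(1)$ for sampled $k$. At time $T=n$, an unsampled rare point has loss
\[
\ell=f(B_n-A_n)=\log n-\eta\gamma^2N+O(\log\log n).
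\]
A sampled rare point has loss $\ell-\eta/4+o(1)$, and the common point has loss $f(A_n)\le1$. The sampled rare points have total probability at most $n^{-4}$. Thus, on $\mathcal E$,
\[
n\big(F_D(\w_n)-F_S(\w_n)\big)=(\lambda-N)\big(\log n-\eta\gamma^2N+O(\log\log n)\big)+N\Big(\frac\eta4+o(1)\Big)+o(1).
\]
On $\mathcal E^c$, the left side and the explicit terms on the right are $O(n^2)$, so this event contributes $o(1)$ to their expectations. Moreover,
\[
\E\big[(\lambda-N)(\log n-\eta\gamma^2N)\big]=\eta\gamma^2\operatorname{Var}N\ge0,\qquad\E|\lambda-N|\log\log n\le\sqrt\lambda\,\log\log n=o(\lambda).
\]
It follows that
\[
n\,\E\left[F_D(\w_n)-F_S(\w_n)\right]\ge(1-o(1))\frac{\eta\lambda}4=(1-o(1))\frac{\log n}{16\gamma^2}.\qedhere
\]
\end{proof}

\end{document}
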